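# The phase transition of the random field Ising model on the Bethe lattice, for Gaussian fields or connectivity three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the leading eigenvalue $\Lambda$ of the anomalous sector of the replicated transfer matrix locates exactly the phase transition of the ferromagnetic random field Ising model on the infinite tree of connectivity $k+1\ge3$. This holds in three cases: centred Gaussian fields at any connectivity, arbitrary symmetric fields at connectivity three, and fields with non-negative characteristic function at connectivity four. In these cases, at every positive temperature, the Gibbs measure is unique if and only if $k\Lambda\le1$, and the transition is continuous. Taking $1-k\Lambda$ as the distance from criticality, we prove the mean-field equation of state and show that the disconnected susceptibility diverges as the square of the connected one. The proofs use no replicas. They rest on a scalar product that makes the transfer operator self-adjoint, and on an exact identity between any two solutions of the cavity equation.

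## I. Introduction

The random field Ising model (RFIM) on the Bethe lattice has been studied for forty years as the simplest random field ferromagnet with finite connectivity [1–6]. It is often called solvable, because it reduces to a fixed point equation for the law of a cavity message. This equation is nonlinear and infinite-dimensional, and even its paramagnetic solution is not explicit. Most of what is known about the transition is therefore numerical.

The usual way to locate the transition goes through one-dimensional systems. A path in the tree is a disordered Ising chain, whose averaged correlations are governed by the replicated transfer matrix of Weigt and Monasson [7]. Lucibello, Morone and Rizzo [8] developed the spectral theory of this matrix at zero replicas. In their formalism the susceptibility diverges when the top eigenvalue $\Lambda$ of the anomalous sector reaches $1/k$, where $k$ is the branching number. The disconnected susceptibility then has a double pole, provided that a certain coefficient does not vanish.

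This criterion only detects a linear instability. A ferromagnetic solution could appear, far from the paramagnetic one, while the latter is still stable. This does happen for bimodal fields in the fully connected model [9], and it is seen numerically at connectivity four [5]. Whether the chain knows about the true transition is thus a global question about the cavity equation.

In this paper we show that it does for centred Gaussian fields at every connectivity, for every symmetric field distribution at connectivity three, and for distributions with non-negative characteristic function at connectivity four. The disorder need not be weak and the connectivity need not be large. The starting point is the degeneracy between the longitudinal and anomalous sectors, which is central in Ref. [8]. We use it in a nonlinear form: the difference of the distribution functions of any two solutions is an eigenvector of an operator of the anomalous type. Comparing the quadratic forms of these operators gives an identity that prevents a stable paramagnet from coexisting with a ferromagnet.

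We end with the relation to earlier work. For bimodal fields, the studies [1,2,5] indicate a continuous transition at connectivity three and a tricritical point at higher connectivity. For Gaussian fields the line $k\Lambda=1$ was computed numerically in Ref. [6]. The closest rigorous results we know concern bimodal fields. Bleher, Ruiz and Zagrebnov [3] gave sufficient conditions for uniqueness and for non-uniqueness. Nowotny, Patzlaff and Behn [4] improved the former at connectivity three, still leaving a gap, and asked whether stable paramagnetic and ferromagnetic phases can coexist there. Theorem 1 closes the gap and gives a negative answer. Among our tools, the scalar product is that of a discrete series representation of $SL(2,\mathbb R)$ [10]. Representations of this group were applied to products of random matrices in Ref. [11]. Rigorous bifurcation analysis of a cavity equation goes back to work on the Bethe lattice spin glass [12].

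The paper is organized as follows. Section II defines the model and states the results. Section III contains the spectral theory. In Section IV we derive the identity and treat connectivities three and four, and in Section V we treat Gaussian fields. The critical behaviour is obtained in Section VI.

## II. Definitions and main results

We consider spins $\sigma_i=\pm1$ on the infinite tree of connectivity $k+1$, with $k\ge2$, and the formal Boltzmann weight
$$\exp\Big(J\sum_{\langle ij\rangle}\sigma_i\sigma_j+\sum_i(h_i+H)\sigma_i\Big).$$
The inverse temperature is absorbed in the coupling $J>0$ and in the fields. The $h_i$ are i.i.d. with a symmetric law $\rho\neq\delta_0$, and $\mathbb E$ is the average over them. For a finite signed measure $G$ on $\mathbb R$ we write $\hat G(p)=\int e^{ipx}G(dx)$, and $\check G$ for its reflection. Functions are identified with densities, and laws carry the weak topology.

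Let $\theta=\tanh J$ and $f(x)=\operatorname{atanh}(\theta\tanh x)$. The cavity equation for a law $P$ on $[-J,J]$ is
$$u\overset{d}{=}f(h+H+u_1+\dots+u_k),\tag{1}$$
where $u,u_1,\dots,u_k$ have law $P$ and the variables on the right are independent.

We recall some standard consequences of monotonicity. The iterates of Eq. (1) started from $\delta_{\pm J}$ converge to solutions $P_\pm$, which describe the plus and minus states. Every solution lies between $P_-$ and $P_+$ in the stochastic order. The Gibbs measure is almost surely unique if and only if $P_+=P_-$. The magnetization of the plus state is
$$m=\mathbb E\tanh(h+H+u_1+\dots+u_{k+1}),\qquad u_i\sim P_+ .$$
At $H=0$ we have $P_-=\check P_+$, so uniqueness is equivalent to $m=0$. At $H=0$ there is also at least one symmetric solution $P_0$, by the Schauder–Tychonoff theorem.

To a finite positive measure $\eta$ we associate the operator
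$$L_\eta G(u)=\int\eta(dr)\int G(dv)\,\delta\big(u-f(v+r)\big)\,f'(v+r).\tag{2}$$
It is the operator of the anomalous sector $D^{(1)}$ of Ref. [8], for a chain whose fields have law $\eta$. Its largest eigenvalue $\Lambda(\eta)$ is constructed in Section III. For a chain embedded in the tree we set
$$\eta_0=\rho*P_0^{*(k-1)},\qquad \Lambda=\Lambda(\eta_0),\qquad \varepsilon=1-k\Lambda .$$

Our results hold under any one of the following assumptions.

- **(A)** $k=2$ and $\rho$ is any symmetric law.
- **(B)** $k=3$ and $\hat\rho\ge0$.
- **(C)** $k\geq2$ is arbitrary and $\rho$ is a centred Gaussian.

**Theorem 1 (phase boundary).** *Assume (A), (B) or (C). Let $H=0$ and let $P_0$ be any symmetric solution of Eq. (1).*

*(i) If $k\Lambda\le1$, the Gibbs measure is almost surely unique. If $k\Lambda>1$, then $m>0$.*

*(ii) Within each of the three classes the region $\{m=0\}$ is closed. At every point of its boundary $k\Lambda=1$ and $m$ is continuous. In cases (A) and (B), $m$ is continuous in $(J,\rho)$ everywhere.*

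For Gaussian fields the criterion also holds at zero temperature (Section V C). We call $(J,\rho)$ *critical* if $k\Lambda=1$. The next result shows that no critical point in the three classes is tricritical.

**Theorem 2 (equation of state).** *Let $(J_c,\rho_c)$ be critical and satisfy (A), (B) or (C). There are constants $c_1,c_3>0$ such that, as $(J,\rho,H)\to(J_c,\rho_c,0)$ with $\rho$ symmetric and $H\ge0$,*
$$(1+o(1))\,\varepsilon m+(c_3+o(1))\,m^3=(c_1+o(1))\,H .$$
*Here $\varepsilon$ is computed from any symmetric solution at $(J,\rho,0)$. In particular,*
$$m\sim(|\varepsilon|/c_3)^{1/2}\quad(H=0,\ \varepsilon<0),\qquad m\sim(c_1H/c_3)^{1/3}\quad(\varepsilon=0,\ H>0).$$

We write $x\asymp y$ when $x/y$ lies between two positive constants, independent of distances and locally uniform in $(J,\rho)$.

**Theorem 3 (correlations).** *Assume (A), (B) or (C), with $H=0$ and $k\Lambda\le1$. For two spins at distance $\ell\ge1$,*
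$$\mathbb E\langle\sigma_0\sigma_\ell\rangle_c\asymp\Lambda^\ell,\qquad \mathbb E\,\langle\sigma_0\rangle\langle\sigma_\ell\rangle\asymp\ell\Lambda^\ell .$$
*Hence, for $\varepsilon>0$, their sums over the tree satisfy $\chi\asymp\varepsilon^{-1}$ and $\chi_{\rm disc}\asymp\varepsilon^{-2}$.*

Thus the coefficient of the double pole found in Ref. [8] never vanishes in these models. The exponents are $\beta=1/2$, $\gamma=1$, $\bar\gamma=2$ and $\delta=3$. The first three refer to the variable $\varepsilon$. We do not prove that $\varepsilon$ is monotone in the temperature or in the field strength, nor that it vanishes linearly in them. The statements $\delta=3$ and $\chi_{\rm disc}\asymp\chi^2$ do not depend on this choice of variable.

## III. Spectral decomposition

### A. A positive scalar product

Let $\kappa(x)=\frac12\operatorname{sech}^2x$, so that $\hat\kappa(p)=(\pi p/2)/\sinh(\pi p/2)>0$. For finite signed measures we define
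$$(G,G')=\iint\kappa(x-y)\,G(dx)\,G'(dy)=\int\hat\kappa\,\hat G\,\overline{\hat G'}\,\frac{dp}{2\pi},\tag{3}$$
and we call $\mathcal H$ the real Hilbert space obtained by completion.

The operator (2) factorizes as $L_\eta G=A(\eta*G)$, where $AG$ is the image under $f$ of the measure $f'G$. Convolution with $\eta$ is multiplication by $\hat\eta$. It is therefore bounded on $\mathcal H$, and self-adjoint if $\eta$ is symmetric.

To diagonalize $A$ we use
$$\operatorname{sech}^2(x-y)=\frac{\operatorname{sech}^2x\,\operatorname{sech}^2y}{(1-\tanh x\tanh y)^2},$$
which gives
$$\kappa(x-y)=\sum_{n\ge0}e_n(x)e_n(y),\qquad e_n(x)=\sqrt{\tfrac{n+1}2}\,\operatorname{sech}^2x\,\tanh^nx .$$
Hence $G\mapsto(\int e_n\,dG)_{n\geq0}$ is an isometry into $\ell^2$. Its range is dense, because a power series in $\tanh x$ that vanishes identically has zero coefficients. From $\tanh f(x)=\theta\tanh x$ and its derivative we get
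$$f'(x)\,e_n(f(x))=\theta^{n+1}e_n(x).$$
So $A$ is diagonal in these coordinates, with eigenvalues $\theta^{n+1}$. It is positive, injective and compact, and it commutes with the reflection.

Let $\mathcal H_*=A^{1/2}\mathcal H$, with norm $\|G\|_*=\|A^{-1/2}G\|$. Then $L_\eta$ maps $\mathcal H$ into $\mathcal H_*$, and
$$(G,L_\eta G')_*=(G,\eta*G')\qquad\text{for }G\in\mathcal H_* .\tag{4}$$
If $\eta$ is symmetric, $L_\eta$ on $\mathcal H_*$ is unitarily equivalent to $A^{1/2}\hat\eta A^{1/2}$ on $\mathcal H$. It is thus compact and self-adjoint. We call $\Lambda(\eta)$ the top of its spectrum.

Weak convergence of $\eta$ implies strong convergence of the convolution operators, and $A^{1/2}$ is compact and norm-continuous in $J$. Therefore $A^{1/2}\hat\eta A^{1/2}$ is norm-continuous in $(J,\eta)$, and $\Lambda(\eta)$ is continuous.

### B. The leading eigenvalue

The following is the usual Perron–Frobenius–Ruelle argument, in a form that allows discrete fields.

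**Lemma 1.** *Let $\eta\ne0$ be a symmetric finite positive measure. Then $\Lambda(\eta)$ is positive and is a simple eigenvalue. Its eigenvector is a symmetric probability measure $W$ on $[-J,J]$. The function $S=\kappa*\eta*W>0$ satisfies*
$$\int\eta(dr)\,f'(v+r)\,S(f(v+r))=\Lambda(\eta)\,S(v).\tag{5}$$
*Every positive measure that is an eigenvector of $L_\eta$ is a multiple of $W$.*

*Proof.* Applying $L_\eta$ and normalizing is a continuous map of the probability measures on $[-J,J]$. It has a fixed point $W$, so $L_\eta W=\lambda W$ with $\lambda>0$.

Let $G\in\mathcal H_*$ be any eigenvector with eigenvalue $\lambda'\neq0$, and put $S_G(v)=(\eta*G,\delta_v)$. This function is continuous. Since $(\eta*G,L_\eta\delta_v)=\lambda'S_G(v)$, it satisfies Eq. (5) with eigenvalue $\lambda'$. It cannot vanish identically on $[-J,J]$, since then $\lambda'(G,\delta_x)=(\eta*G,A\delta_x)=0$ for every $x$. Note that $S_W=S$.

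Now suppose $\lambda'\ge\lambda$. The ratio $\phi=S_G/S$ is an eigenfunction, with eigenvalue $\lambda'/\lambda$, of the Markov operator
$$\phi\mapsto\frac1{\lambda S(v)}\int\eta(dr)\,f'(v+r)\,(S\phi)(f(v+r))$$
on $C[-J,J]$. Hence $\lambda'=\lambda$, and $\lambda=\Lambda(\eta)$.

Fix $r$ in the support of $\eta$. The closed set where $\phi$ is maximal is invariant under the contraction $v\mapsto f(v+r)$, so it contains the fixed point of this contraction. The same holds for the set where $\phi$ is minimal. Thus $\phi$ is constant, and $G=\phi W$ by the previous injectivity argument. Simplicity gives $\check W=W$.

Finally, integrating $S$ against the eigenvalue equation of a positive eigenvector shows that its eigenvalue is $\Lambda(\eta)$. ∎

## IV. The phase boundary

In this Section and in the next one $H=0$.

### A. Differences of solutions

For two laws $P,P'$ on $[-J,J]$, with distribution functions $F_P,F_{P'}$, we define
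$$[P,P']=F_{P'}-F_P,\qquad \eta_{P,P'}=\rho*\sum_{j=0}^{k-1}P^{*j}*P'^{\,*(k-1-j)} .$$
The function $G=[P,P']$ satisfies $\hat P-\hat P'=ip\,\hat G$. It is non-negative when $P$ dominates $P'$.

Let $\mathcal T$ be the map on laws defined by the right-hand side of Eq. (1). By telescoping, the distribution functions of $\rho*P'^{\,*k}$ and $\rho*P^{*k}$ differ by $\eta_{P,P'}*[P,P']$. On a density $g$ the operator $A$ acts as $Ag=g\circ f^{-1}$ on $(-J,J)$, which is how distribution functions transform under $f$. Therefore
$$[\mathcal TP,\mathcal TP']=L_{\eta_{P,P'}}[P,P'].\tag{6}$$
This is the nonlinear form of the degeneracy between the longitudinal and anomalous sectors.

We can now prove that $k\Lambda>1$ implies $m>0$, for every $k$ and every symmetric $\rho$. Suppose instead that $P_n=\mathcal T^n\delta_J$ converges to $P_0$. Let $G_n=[P_n,P_0]\ge0$, and let $S$ be the function of Lemma 1 for $\eta_0$. By Eq. (6),
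$$\int S\,dG_{n+1}=\int S_n\,dG_n,\qquad S_n(v)=\int\eta_{P_n,P_0}(dr)\,f'(v+r)\,S(f(v+r))>0 .$$
Since $\eta_{P_n,P_0}\to k\eta_0$, we have $S_n\to k\Lambda S$ uniformly on $[-J,J]$. So $\int S\,dG_n$ is positive and eventually increasing. This contradicts $G_n\to0$.

### B. An identity between two solutions

To a solution $P$ of Eq. (1) we associate the quadratic form on $\mathcal H_*$
$$Q_P(G)=\|G\|_*^2-(G,\eta_{P,\check P}*G).$$
The measure $\eta_{P,\check P}$ is symmetric. We call $P$ *admissible* if $Q_P\ge0$. By Eq. (4), this means $\Lambda(\eta_{P,\check P})\le1$. Two cases matter.

1. A symmetric solution $P_0$ is admissible exactly when $k\Lambda\le1$.
2. If $P_+\ne P_-$, then $P_+$ is admissible and $Q_{P_+}$ vanishes only on symmetric vectors. Indeed, by Eq. (6), $[P_+,P_-]$ is a positive eigenvector of $L_{\eta_{P_+,P_-}}$ with eigenvalue one, and Lemma 1 applies.

Let $\Pi_j$ be the sum of all monomials of degree $j$ in its arguments, with $\Pi_{-1}=0$.

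**Lemma 2.** *Let $P_1,P_2$ be solutions of Eq. (1), and put $z_i=\hat P_i$, $G=[P_1,P_2]$ and $G'=[P_1,\check P_2]$. Then*
$$Q_{P_1}(G)+Q_{P_2}(G)=-\int\hat\kappa\,\hat\rho\;p^2\,|\hat G|^2\,|\hat G'|^2\;\Pi_{k-3}(z_1,\bar z_1,z_2,\bar z_2)\,\frac{dp}{2\pi}.\tag{7}$$

*Proof.* By Eq. (6), $G=L_{\eta_{P_1,P_2}}G$. Hence $G\in\mathcal H_*$, and Eq. (4) gives $\|G\|_*^2=(G,\eta_{P_1,P_2}*G)$. The left-hand side of Eq. (7) is therefore the integral of $\hat\kappa\hat\rho|\hat G|^2/2\pi$ times
$$\Pi_{k-1}(z_1,z_2)+\Pi_{k-1}(\bar z_1,\bar z_2)-\Pi_{k-1}(z_1,\bar z_1)-\Pi_{k-1}(z_2,\bar z_2).$$
We use the rule $\Pi_j(x,\dots)-\Pi_j(y,\dots)=(x-y)\Pi_{j-1}(x,y,\dots)$. Pairing the first term with the third and the second with the fourth, we obtain
$$(z_2-\bar z_1)\big[\Pi_{k-2}(z_1,\bar z_1,z_2)-\Pi_{k-2}(\bar z_2,\bar z_1,z_2)\big]=-|z_1-\bar z_2|^2\,\Pi_{k-3}(z_1,\bar z_1,z_2,\bar z_2).$$
Finally, $z_1-\bar z_2=ip\,\hat G'$. ∎

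### C. Connectivities three and four

**Proposition 1.** *Under (A) or (B), every admissible solution is equal to $P_+$ or to $P_-$.*

*Proof.* We may assume $P_+\ne P_-$. Let $P$ be admissible, and apply Lemma 2 with $P_1=P_+$ and $P_2=P$. Both $G$ and $G'$ are non-negative, so it is enough to show that $\hat G(0)\hat G'(0)=0$. Both terms on the left of Eq. (7) are non-negative.

In case (B) we have $\Pi_0=1$ and $\hat\rho\ge0$. The integrand in Eq. (7) must then vanish identically. Dividing it by $p^2$ and letting $p\to0$ gives the claim.

In case (A) the right-hand side of Eq. (7) is zero. Hence $Q_{P_+}(G)=0$, and $G$ is symmetric. Subtract from the equation $G=A(\rho*(P_++P)*G)$ its reflection. Since $A$ is injective,
$$0=\hat\rho\,(z_1+z_2-\bar z_1-\bar z_2)\,\hat G=2ip\,\hat\rho\;\hat G\operatorname{Re}\hat G' .$$
Dividing by $p$ and letting $p\to0$ gives the claim. ∎

If $k\Lambda\le1$, then $P_0$ is admissible. So one of $P_\pm$ is symmetric, and $P_+=P_-$. This proves Theorem 1(i) in cases (A) and (B), which include Gaussian fields with $k\le3$.

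### D. Continuity

We deduce part (ii) of Theorem 1 from part (i). When the parameters converge, solutions of Eq. (1) have limit points by compactness, and these are solutions at the limiting parameters. Hence $m$ is continuous at every point of uniqueness.

By continuity of $\Lambda(\eta)$, a limit of points of uniqueness has a symmetric solution with $k\Lambda\le1$. By part (i) it is itself a point of uniqueness. If it is also a limit of points with $m>0$, its only solution has $k\Lambda\ge1$ as well.

Finally, $P_+$ is always admissible. This follows from Section IV B if $m>0$, and from Section IV A if $m=0$. A limit of plus solutions is therefore admissible and dominates its own reflection. In cases (A) and (B), Proposition 1 identifies it with the plus solution. Thus $m$ is continuous everywhere.

## V. Gaussian fields

Let $k\ge4$ and let $\rho$ be Gaussian with variance $w^2$. The polynomial in Eq. (7) no longer has a definite sign. We show that the condition $k\Lambda\le1$ confines the weight $\hat\kappa\hat\rho$ to frequencies so low that the integral is still positive.

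We measure messages in units of $J$, so that they lie in $[-1,1]$, and set
$$\omega(p)=\hat\kappa(p/J)\,\hat\rho(p/J),\qquad V=\frac{w^2+\pi^2/12}{J^2},\qquad D=\frac{(k-3)(k+6)}{10}\ge1 .$$
We compare $\omega$ with $\omega_s(p)=\sqrt{3s}\,p/\sinh(\sqrt{3s}\,p)$. By the product formula for $\sinh$,
$$-\frac{\partial\log\omega_s}{\partial(p^2)}=\sum_{n\ge1}\frac{3s}{\pi^2n^2+3sp^2}.$$
This sum vanishes at $s=0$, and its derivative in $s$ lies in $[0,\frac12]$. Moreover $\omega=\omega_{s_0}e^{-(V-s_0)p^2/2}$ with $s_0=\pi^2/(12J^2)$. It follows that, for $p\ge0$,
$$\omega(p)\ge e^{-Vp^2/2},\qquad\text{and}\qquad \omega/\omega_s\ \text{ is non-increasing for every }s\le V .\tag{8}$$
In particular $\omega\le\omega_s$ for $s\leq V$.

### A. A consequence of stability

**Lemma 3.** *If $k\Lambda\le1$, then $V\ge4D$.*

*Proof.* Write $\mathbf 1_b$ for the indicator of $[-b,b]$, and $\operatorname{sinc}p=\sin p/p$. In the coordinates of Section III A,
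$$\|\mathbf 1_J\|_*^2=2\sum_{n\text{ even}}\frac{\theta^{n+1}}{n+1}=2J .$$
Let $a(p)=\hat P_0(p/J)$. The variational bound $(\mathbf 1_J,\eta_0*\mathbf 1_J)\le\Lambda\|\mathbf 1_J\|_*^2$ gives
$$I\equiv\int_0^\infty\omega\,a^{k-1}\operatorname{sinc}^2p\;dp\le\frac\pi{2k}.\tag{9}$$

We have $a\ge\cos p$ on $[0,\pi]$. On $[0,\pi/2]$ we also have
$$\omega\ge\cos^Vp,\qquad \operatorname{sinc}(bp)\ge\cos^{b^2/3}p\quad(0\le b\le2).$$
The first inequality follows from Eq. (8). For the second, the Taylor coefficients of $-\log\operatorname{sinc}(bp)$ and $-\log\cos p$ of order $2j$ are non-negative, with ratio $b^{2j}/(4^j-1)\le b^2/3$. We will also use
$$\int_0^{\pi/2}\cos^np\,dp\ge\sqrt{\frac\pi{2(n+1)}}\qquad(n\ge0\text{ real}),$$
which holds because the product of the integrals with exponents $n$ and $n+1$ is $\pi/(2(n+1))$.

The interval $[0,\pi/2]$ thus contributes at least $\sqrt{\pi/(2(V+k+2/3))}$ to $I$. Let $I_-$ be the integral of the negative part of the integrand, and put $\alpha=2kI_-/\pi$. Then Eq. (9) gives
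$$V\ge\frac{2k^2}{\pi(1+\alpha)^2}-k-\frac23 .\tag{10}$$
If $\alpha\le0.03$, the right-hand side is at least $\frac35k^2-k-\frac23$. This exceeds $4D$ for every $k$, since the difference $\frac15k^2-\frac{11}5k+\frac{98}{15}$ has negative discriminant. For odd $k$ we have $\alpha=0$, and the proof is complete.

For even $k$ we first derive a rough bound on $V$. Write $a(p)=\mathbb E\cos(pu)$ with $u\in[0,1]$. Let $q$ be the probability density whose Fourier transform is $\omega a^{k-2}\ge0$. By Parseval's formula,
$$I=\pi\,\mathbb E\int q(x)\,\tfrac18\big((\mathbf 1_{1+u}+\mathbf 1_{1-u})*\mathbf 1_1\big)(x)\,dx .$$
The last factor is a sum of two trapezoids. We bound each from below by the triangle with the same base and height. The two triangles have total area
$$\tfrac14\big[(2+u)+(1-u)(2-u)\big]\ge\tfrac34 .$$
Their Fourier transforms, normalized to one at the origin, are $\operatorname{sinc}^2(bp)$ with $b=1\pm u/2\le3/2$. Back in Fourier space the integrand is now non-negative, and we may restrict it to $[0,\pi/2]$. We obtain $I\ge\frac34\sqrt{\pi/(2(V+k+1/2))}$, hence
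$$V\ge\frac{9k^2}{8\pi}-k-\frac12 .\tag{11}$$

Next, $a^{k-1}\ge-|\cos p|^3$ on $[\pi/2,\pi]$, and $\int_{\pi/2}^\pi|\cos p|^3\sin^2p\,dp=2/15$. On $[\pi,\infty)$ we use $|a|\le1$ and $\operatorname{sinc}^2p\le p^{-2}$. Since $\omega$ is decreasing,
$$I_-\le\frac8{15\pi^2}\,\omega(\pi/2)+\frac1\pi\,\omega(\pi).$$

For $k\ge6$, Eq. (11) gives $V\ge k^2/6$. Then $\omega(\pi/2)\le k/\sinh k$ and $\omega(\pi)\le2k/\sinh2k$. The resulting bound on $\alpha$ decreases with $k$ and is below $0.01$ at $k=6$.

For $k=4$, Eq. (11) gives $V\ge1.2$. Then $\omega(\pi/2)\le0.31$ and $\omega(\pi)\le0.031$, so $\alpha\le0.07$. Eq. (10) now gives $V\ge4.2>4D$. ∎

### B. Positivity of the integral

**Lemma 4.** *Let $V\ge4D$. Let $P$ be a law, $P_0$ a symmetric law and $G\ne0$ a finite positive measure, all on $[-J,J]$. Then*
$$\int\hat\kappa\,\hat\rho\;p^2\,|\hat G|^4\;\Pi_{k-3}\big(\hat P,\overline{\hat P},\hat P_0,\hat P_0\big)\,dp>0 .$$

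*Proof.* Rescale the three measures to $[-1,1]$ and normalize $G$ to unit mass. Put $n=k-3$. If $\tau=(\tau_1,\dots,\tau_4)$ is uniform on the simplex, then
$$\Pi_n(z_1,\dots,z_4)=\binom k3\,\mathbb E\Big(\sum_i\tau_iz_i\Big)^n .$$
The polynomial in the statement is therefore $\binom k3\mathbb E\cos(pY)$. Here, given $\tau$, the variable $Y$ is a sum of $n$ independent terms with law $\tau_1P+\tau_2\check P+(\tau_3+\tau_4)P_0$. Each term has conditional mean at most $|\tau_1-\tau_2|$ in modulus, and $\mathbb E(\tau_1-\tau_2)^2=1/10$. Hence
$$\mathbb EY^2\le n+\frac{n(n-1)}{10}=D .$$

The function $x\mapsto\cos\min(\pi,\sqrt x)$ is convex, non-increasing and at most $\cos\sqrt x$. With $y=p\sqrt D\ge p\geq0$, Jensen's inequality gives $\mathbb E\cos(pY)\ge\cos\min(\pi,y)$. Moreover $|\hat G|\le1$, and $|\hat G|\ge\cos p$ for $p\le\pi/2$. Therefore
$$|\hat G|^4\,\mathbb E\cos(pY)\ge\psi(y)\equiv\begin{cases}\cos^5y,&y\le\pi/2,\\ \pi/2-y,&y\ge\pi/2.\end{cases}$$

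The function $\psi$ changes sign once, from positive to negative, and $\omega/\omega_{4D}$ is positive and non-increasing by Eq. (8). It is thus enough to prove positivity with $\omega_{4D}$ in place of $\omega$, that is,
$$\int_0^\infty y^2\,\psi(y)\,\frac{\sqrt{12}\,y}{\sinh(\sqrt{12}\,y)}\,dy>0 .$$
On $[0,\pi/2]$ the last factor is at least $e^{-2y^2}\ge\cos^4y$. This interval contributes at least
$$\int_0^{\pi/2}\sin^2y\,\cos^9y\,dy=\frac{128}{3465}>0.036 .$$
With $x_0=\sqrt3\,\pi$, the modulus of the remaining contribution is
$$\frac1{144}\int_{x_0}^\infty\frac{x^3(x-x_0)}{\sinh x}\,dx\le\frac{2.001}{144}\,e^{-x_0}\big(x_0^3+6x_0^2+18x_0+24\big)<0.028 .$$
∎

Suppose now that $k\Lambda\le1$ and $P_+\ne P_-$. Apply Lemma 2 with $P_1=P_+$ and $P_2=P_0$, so that $G=G'$ is positive and non-zero. Both solutions are admissible, so the left-hand side of Eq. (7) is non-negative. The right-hand side is negative by Lemmas 3 and 4. This contradiction completes the proof of Theorem 1.

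### C. Zero temperature

At zero temperature the cavity equation is Eq. (1) with $f(x)=\max(-J,\min(J,x))$. The operator (2) becomes the integral operator on $L^2[-J,J]$ with kernel $\eta(u-v)$.

**Proposition 2.** *For centred Gaussian fields, $H=0$ and any $k\ge2$, the zero temperature cavity equation has a unique solution if and only if $k\Lambda\le1$.*

*Proof.* We repeat the proof of Theorem 1(i) with $\hat\kappa=1$ and $\mathcal H=L^2(\mathbb R)$. Now $A$ is the projection onto $\mathcal H_*=L^2[-J,J]$, which carries the same norm. Eqs. (4), (6) and (7) are unchanged.

All the kernels contain a Gaussian factor, so they are continuous and strictly positive, and they converge locally uniformly when the laws converge. Lemma 1, with $S=W$, is then Jentzsch's theorem: the top eigenvalue of such a symmetric kernel is simple, with a continuous and strictly positive eigenfunction. The argument of Section IV A follows.

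Injectivity of $A$ was used only for $k=2$. It is replaced by the fact that a convolution with a Gaussian is analytic, so it vanishes everywhere if it vanishes on $[-J,J]$. Lemmas 3 and 4 hold with $V=w^2/J^2$ and $s_0=0$, since again $\|\mathbf 1_J\|_*^2=2J$. ∎

## VI. Critical behaviour

### A. The equation of state

We prove Theorem 2 by a Lyapunov–Schmidt reduction. Let $P_+$ be the plus solution at $(J,\rho,H)$ and $P_0$ a symmetric solution at $(J,\rho,0)$. Put $a=\hat P_0$ and $\mu=\rho*P_0^{*k}$. Let $W$ and $S$ be given by Lemma 1 for $\eta_0$.

By Theorem 1 the solution at the critical point is unique, so both $P_+$ and $P_0$ converge to it. Then $\Lambda\to1/k$. By the last assertion of Lemma 1, $W$ also converges to its critical value. All limits below are evaluated at the critical point.

Let $G=[P_+,P_0]\ge0$, and let $t\to0$ be its total mass. In the presence of $H$, Eq. (6) becomes
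$$G=A\big(\eta_{P_+,P_0}*G+\rho*P_+^{*k}*\mathbf 1_{[0,H]}\big).$$
Both terms are positive, so $H=O(t)$. If $t=0$, then $H=m=0$ and there is nothing to prove. We therefore assume $t>0$.

Insert $\hat P_+=a+ip\,\hat G$ and expand. Since $|\hat G|\le t$ and $\hat\kappa$ decays exponentially, we obtain in the norm of $\mathcal H$
$$A^{-1}G-k\,\eta_0*G=N_2+N_3+H\mu+O(t^4+Ht),\tag{12}$$
where
$$\hat N_j=\binom kj\,\hat\rho\,a^{k-j}(ip)^{j-1}\hat G^{\,j},\qquad \|N_j\|=O(t^j),$$
and $N_3=0$ for $k=2$.

*First order.* Along a subsequence, $G/t$ converges weakly to a probability measure $G_\infty$, and $H/t\to\zeta\ge0$. Eq. (12) gives $G_\infty=kL_{\eta_0}G_\infty+\zeta A\mu$. Integrating $S$ against this equation gives $\zeta=0$, and then $G_\infty=W$. Thus $G/t\to W$ and $H=o(t)$. By dominated convergence,
$$N_2/t^2\to\binom k2\,\Xi\quad\text{in }\mathcal H,\qquad \hat\Xi=ip\,\hat\rho\,a^{k-2}\,\hat W^2 .$$
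The vector $\Xi$ is odd and non-zero.

*Second order.* Write $G=G_e+G_o$ for the even and odd parts. The top eigenvector of $L_{\eta_0}$ is even and simple. Hence, on odd vectors,
$$R=A^{1/2}\big(1-kA^{1/2}\hat\eta_0A^{1/2}\big)^{-1}A^{1/2}$$
is bounded, positive, injective and norm-continuous near the critical point. Since $\mu$ is even, the odd part of Eq. (12) gives
$$G_o/t^2\to\binom k2\,R\,\Xi .$$

*Third order.* We take the scalar product of Eq. (12) with $W$. Since $A^{-1}W=\Lambda^{-1}\eta_0*W$, the left-hand side becomes
$$\varepsilon\Lambda^{-1}\int S\,dG=\varepsilon t\Big(k\int S\,dW+o(1)\Big).$$
By parity, only the term $2\hat G_e\hat G_o$ of $\hat G^2$ contributes to $(W,N_2)$. Using that $\hat\Xi$ is imaginary, we find $(W,N_2+N_3)=-(\Gamma+o(1))\,t^3$, where
$$\Gamma=2\binom k2^2(\Xi,R\,\Xi)+\binom k3\int\hat\kappa\,\hat\rho\,p^2a^{k-3}\,\hat W^4\,\frac{dp}{2\pi}.$$
The first term is strictly positive. The second is absent in case (A) and non-negative in case (B). For Gaussian fields with $k\ge4$ it is positive by Lemma 3 and Lemma 4, applied with $P=P_0$ and $G=W$. So $\Gamma>0$, and
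$$\Big(k\int S\,dW+o(1)\Big)\varepsilon t+(\Gamma+o(1))\,t^3=\big((W,\mu)+o(1)\big)H .\tag{13}$$

It remains to pass from $t$ to $m$. The magnetization computed with $P_0$ is zero. Subtracting it and integrating by parts,
$$m=\int\operatorname{sech}^2x\;\Big(\rho*\sum_{j=0}^kP_+^{*j}*P_0^{*(k-j)}*G\Big)(dx)+O(H).$$
Hence $m/t\to2(k+1)(W,\mu)>0$, and Eq. (13) is the equation of state. For $H=0$ and $\varepsilon<0$ we may divide it by $m$, which is positive by Section IV A. This proves Theorem 2.

### B. Correlation functions

Let $k\Lambda\le1$. By Theorem 1 the Gibbs measure is unique. Its marginal on a path $0,\dots,\ell$ is an open chain with independent symmetric fields $r_0,\dots,r_\ell$. They have law $\eta_0$ at the internal sites and $\eta_0*P_0$ at the two ends.

As in Refs. [6,8], we consider the response
$$X(r_1,\dots,r_n)=\frac{\partial u_n}{\partial u_0}\Big|_{u_0=0},\qquad u_j=f(u_{j-1}+r_j),$$
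with $X=1$ for $n=0$. For i.i.d. fields of law $\eta_0$, its mean is the total mass of $L_{\eta_0}^n\delta_0$. We have $\int S\,d(L_{\eta_0}^n\delta_0)=\Lambda^nS(0)$, and $|(\log S)'|\le2$ because $|(\log\kappa)'|\le2$. Therefore
$$\mathbb E\,X(r_1,\dots,r_n)\asymp\Lambda^n .\tag{14}$$

The connected correlation between the ends of an open chain with $n$ bonds and partition function $Z$ is $4(2\sinh2J)^n/Z^2$. This follows by taking the determinant of the product of the transfer matrices. Appending to the chain $r_1,\dots,r_n$ one spin in zero field, we deduce
$$X(r_1,\dots,r_n)\asymp\frac{(2\sinh2J)^n}{Z(r_1,\dots,r_n)^2}.$$
Removing a bond, or changing one field by at most $J$, changes $Z$ by a factor between $e^{-J}$ and $e^J$. So Eq. (14) also holds when an end field is included. For the same reason, uniformly in all the fields and in $0\le j\le\ell$,
$$\langle\sigma_0\sigma_j\rangle_c\asymp X(r_0,\dots,r_{j-1})\operatorname{sech}^2r_j,\qquad\langle\sigma_j\sigma_\ell\rangle_c\asymp X(r_{j+1},\dots,r_\ell)\operatorname{sech}^2r_j .\tag{15}$$
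Taking $j=\ell$ and averaging proves the first estimate of Theorem 3.

For the second, let $M_0(r)=\langle\sigma_0\rangle$ and $M_\ell(r)=\langle\sigma_\ell\rangle$. Both have mean zero. Let $r'$ be an independent copy of $r$. The standard martingale decomposition of a covariance gives
$$\mathbb E\,M_0M_\ell=\frac12\sum_{j=0}^\ell\mathbb E\,\Delta_j\Delta_j',$$
where
$$\Delta_j=M_0(r_{<j},r_j,r_{>j})-M_0(r_{<j},r_j',r_{>j}),\qquad \Delta_j'=M_\ell(r_{<j},r_j,r'_{>j})-M_\ell(r_{<j},r'_j,r'_{>j}).$$
The derivatives of $M_0$ and $M_\ell$ with respect to $r_j$ are the two correlations in Eq. (15). Integrating them between $r_j'$ and $r_j$,
$$\Delta_j\Delta'_j\asymp X(r_0,\dots,r_{j-1})\;X(r'_{j+1},\dots,r'_\ell)\;(\tanh r_j-\tanh r_j')^2 .$$
The three factors are independent. The last one has mean $2\,\mathbb E\tanh^2r_j$, which is at least $\mathbb E\tanh^2h>0$ because the messages are symmetric. By Eq. (14), each of the $\ell+1$ terms is of order $\Lambda^j\Lambda^{\ell-j}=\Lambda^\ell$.

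There are $(k+1)k^{\ell-1}$ sites at distance $\ell$ from the origin. Summing over $\ell$ gives $\chi\asymp\varepsilon^{-1}$ and $\chi_{\rm disc}\asymp\varepsilon^{-2}$, which completes the proof of Theorem 3.

## VII. Conclusions

Under any of the assumptions (A)–(C), one eigenvalue of a one-dimensional transfer operator decides whether the RFIM on the Bethe lattice is ordered. The transition is continuous and, in the variable $1-k\Lambda$, of mean-field type. Eq. (7) also explains why connectivity three is special. There its right-hand side vanishes whatever the field distribution. At connectivity four the sign of $\hat\rho$ enters, in agreement with the first order transition observed for bimodal fields [5].

Some questions remain open. We have not shown that the Gaussian critical set is a single curve crossed transversally. For $k\ge4$ we have not excluded jumps of $m$ inside the ordered phase. Finally, our statements concern the infinite tree. For $k\Lambda\le1$, uniqueness determines the local averages on every locally tree-like regular graph, but the ordered phase of finite random graphs requires further arguments.
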